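# Version-Space Prediction and Consistency from a Single Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a shorter proof of a theorem of Hirsh, Mishra, and Pitt (1997): the version spaces of a concept class can classify examples in polynomial time if and only if the consistency problem for that class can be solved in polynomial time. We write a prediction as the set of labels that remain possible. A label belongs to this set exactly when the sample extended by that label is consistent, and this one equivalence gives both directions. The prediction algorithm is the known one, and the simplification lies in its proof. The same equivalence shows that the theorem holds even for predictors that are required to work only on consistent samples.

## 1 Introduction

A learner that has seen finitely many labeled examples is usually left with many concepts that fit them. Mitchell (1982) called this collection the *version space*, and used it to label a new example whenever its members agree. He represented it by its most general and most specific members, but this representation can be exponentially large (Haussler 1988). Hirsh, Mishra, and Pitt (1997; 2004) showed that the cost of prediction is governed by the *consistency problem*, which asks whether any concept fits a given sample. Their main theorem, Theorem 3.1 of the 1997 paper, says that either task is tractable exactly when the other is.

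Their algorithm tries each label for the new example and tests the enlarged sample for consistency. This device recurs in later work. Smirnov, Sprinkhuizen-Kuyper, and Nalbantov (2004) implement unanimous voting by emptiness tests, and El-Yaniv and Wiener (2010) use such tests for selective classification. Closest to the present treatment, Smirnov, Nalbantov, and Nikolaev (2010) reduce multi-class prediction from noisy data to consistency tests that include a labeled test instance. Reporting the set of all labels that survive a test is also familiar from conformal prediction (Vovk, Gammerman, & Shafer 2005). We claim neither the algorithm nor set-valued prediction as new.

Most of the 1997 proof is spent on a change of quantifier. Prediction is defined by what *all* consistent concepts say, whereas a consistency test reports whether *some* concept exists. To connect them, that proof uses a two-part proposition relating unanimity for one label to collapse under the opposite label. It adds the observation that a version space is empty exactly when both of its extensions are, and then analyzes the four outcomes of the two tests. The converse is argued separately.

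We avoid the change of quantifier. The four possible predictions are the four subsets of the label set, and membership of a label in that subset is already a consistency question. The original argument is itself short and elementary, so the saving is modest, and the equivalence we use is implicit in the algorithms above. Our step-by-step comparison is with the 1997 proof. We have not checked it against the full texts of the later papers, and cannot exclude an equally short presentation elsewhere.

After fixing notation (Section 2), we give the entire proof (Section 3). The remaining sections, which the proof does not need, treat other operations (Section 4) and two concept classes (Section 5).

## 2 Definitions and Notation

Let $X$ be a nonempty set of *examples*, encoded as strings. A *concept* is a function $c:X\to\{+,-\}$, and a *concept class* $C$ is any set of concepts. We do not assume that $C$ is finite or that its members are computable.

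A *sample* $S$ is a finite set of labeled examples $(x,b)\in X\times\{+,-\}$. Equivalently, it is a pair of sets $P$ and $N$ of positive and negative examples, which may overlap. We write $|S|$ and $|x|$ for encoding lengths. The *version space* of $S$ is

$$C_S=\{c\in C : c(x)=b \text{ for all } (x,b)\in S\}.$$

The sample is *consistent* if $C_S\neq\emptyset$. Otherwise its version space has *collapsed*. The *prediction* at $x$ is

$$
C_S(x)=\begin{cases}
\emptyset & \text{if } C_S \text{ has no members},\\
+ & \text{if it has members and all label } x \text{ positive},\\
- & \text{if it has members and all label } x \text{ negative},\\
? & \text{otherwise.}
\end{cases}
$$

The next two definitions are those of Hirsh, Mishra, and Pitt in this notation.

**Definition 2.1** $C$ is *efficiently version-space predictable* if some algorithm computes $C_S(x)$, for every $S$ and $x$, in time polynomial in $|S|+|x|$.

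**Definition 2.2** The *consistency problem* for $C$ is to decide whether a given sample $S$ is consistent. It is *efficiently computable* if some algorithm decides it in time polynomial in $|S|$. The algorithm need not exhibit a concept.

## 3 Consistency and Version-Space Predictability

**Theorem 3.1** (Hirsh, Mishra, & Pitt 1997) *For every concept class, efficient version-space predictability is equivalent to efficient computability of the consistency problem.*

**Proof:** Rename the predictions $\emptyset,\,+,\,-,\,?$ as $\emptyset,\,\{+\},\,\{-\},\,\{+,-\}$, so that $C_S(x)=\{c(x):c\in C_S\}$. Then

$$b\in C_S(x)\iff S\cup\{(x,b)\}\text{ is consistent},\tag{1}$$

since each side says that some $c\in C$ agrees with $S$ and has $c(x)=b$.

Thus two consistency tests, one for each $b$, compute a prediction. Conversely, every nonempty sample has the form $S\cup\{(x,b)\}$, so one prediction decides its consistency. (The answer for the empty sample is a constant.) Each call is made on the given input with one label added or removed, so polynomial time is preserved. ∎

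The proof uses less than the original does, since (1) never infers one label from the failure of the other. To see the difference, allow any fixed finite label set, and allow concepts to be undefined at some examples, as in Alon et al. (2021). Define the prediction to be the set of labels assigned to $x$ by members of $C_S$. Then (1) and both reductions remain valid, with one test per label. The original proof's observation about emptiness fails in this setting: if $C_S$ consists of one concept that is undefined at $x$, every extension at $x$ collapses although $C_S$ does not.

## 4 Other Version-Space Operations

We return to the setting of Section 2 and continue to write predictions as sets.

**Collapse:** The 1997 proof recovers consistency by checking whether the predictor outputs $\emptyset$. That step is as short as ours, but it relies on the predictor to announce a collapse. Equivalence (1) lets us drop this requirement. We add examples one at a time, a standard device used with consistency oracles by, for example, Attias, Hanneke, and Ramaswami (2025).

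**Theorem 4.1** *Suppose an algorithm computes $C_S(x)$ in polynomial time whenever $S$ is consistent, with no guarantee on other inputs. Then the consistency problem for $C$ is efficiently computable.*

**Proof:** If $C$ is empty, reject every sample. Otherwise let the input be $(x_1,b_1),\dots,(x_m,b_m)$, and let $S_i$ consist of its first $i$ pairs. The empty sample $S_0$ is consistent. Once $S_{i-1}$ is known to be consistent, we may compute $C_{S_{i-1}}(x_i)$, and by (1) this set contains $b_i$ exactly when $S_i$ is consistent.

Reject at the first failure, since a sample with an inconsistent subset is inconsistent. Accept if there is no failure. This takes at most $m$ calls, each on a consistent subset of the input and one further input example. ∎

**Subset Testability and Equality:** Hirsh, Mishra, and Pitt also characterize when version spaces can be compared efficiently. We give their reductions in the present notation.

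**Definition 4.1** $C$ is *subset-testable* if some algorithm decides, for any samples $S$ and $T$, whether $C_S\subseteq C_T$, in time polynomial in $|S|+|T|$.

**Theorem 4.2** (Hirsh, Mishra, & Pitt 1997) *For every concept class, subset-testability is equivalent to efficient computability of the consistency problem.*

**Proof:** We have $C_S\subseteq C_T$ exactly when $C_S(x)\subseteq\{b\}$ for every $(x,b)\in T$. An efficient consistency algorithm supplies these predictions by Theorem 3.1.

Conversely, fix $x_0\in X$ and put $T=\{(x_0,+),(x_0,-)\}$. Then $C_T$ is empty, so $C_S\subseteq C_T$ exactly when $S$ is inconsistent. ∎

Two subset tests decide equality.

## 5 Example Concept Classes

Both of the following classes were considered by Hirsh, Mishra, and Pitt (1997). They illustrate the two directions of (1).

**When Consistency Is Easy:** Let $X=\mathbb{Q}^2$, and let $C$ consist of the concepts that label $x$ positive exactly when $w\cdot x\ge\theta$, for some $w\in\mathbb{R}^2$ and $\theta\in\mathbb{R}$. By rescaling $(w,\theta)$, a sample is consistent exactly when the system

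$$w\cdot p\ge\theta\quad(p\in P),\qquad w\cdot q\le\theta-1\quad(q\in N)$$

has a solution. Feasibility of rational linear inequalities is decidable in polynomial time (Khachiyan 1979). Hence $C$ is efficiently version-space predictable.

**When Consistency Is Hard:** Fix $k\ge2$. Let $X$ be the set of bit strings, and let $C$ consist of the DNF formulas with at most $k$ terms, where variables beyond the end of a string are read as 0. Pitt and Valiant (1988) proved that it is NP-hard to decide whether such a formula fits a given sample from $\{0,1\}^n$, with $n$ part of the input. By Theorem 4.1, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm computes the predictions of this class, even when the sample is promised to be consistent.

## References

Alon, N.; Hanneke, S.; Holzman, R.; and Moran, S. 2021. A theory of PAC learnability of partial concept classes. In *Proceedings of FOCS 2021*.

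Attias, I.; Hanneke, S.; and Ramaswami, A. 2025. Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. arXiv:2506.00135.

El-Yaniv, R., and Wiener, Y. 2010. On the foundations of noise-free selective classification. *Journal of Machine Learning Research* 11:1605–1641.

Haussler, D. 1988. Quantifying inductive bias: AI learning algorithms and Valiant's learning framework. *Artificial Intelligence* 36:177–221.

Hirsh, H.; Mishra, N.; and Pitt, L. 1997. Version spaces without boundary sets. In *Proceedings of AAAI-97*.

Hirsh, H.; Mishra, N.; and Pitt, L. 2004. Version spaces and the consistency problem. *Artificial Intelligence* 156(2):115–138.

Khachiyan, L. G. 1979. A polynomial algorithm in linear programming. *Soviet Mathematics Doklady* 20:191–194.

Mitchell, T. 1982. Generalization as search. *Artificial Intelligence* 18:203–226.

Pitt, L., and Valiant, L. 1988. Computational limitations on learning from examples. *Journal of the ACM* 35:965–984.

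Smirnov, E. N.; Nalbantov, G. I.; and Nikolaev, N. 2010. $k$-Version-space multi-class classification based on $k$-consistency tests. In *Proceedings of ECML PKDD 2010*.

Smirnov, E. N.; Sprinkhuizen-Kuyper, I. G.; and Nalbantov, G. I. 2004. Unanimous voting using support vector machines. In *Proceedings of BNAIC 2004*.

Vovk, V.; Gammerman, A.; and Shafer, G. 2005. *Algorithmic Learning in a Random World*. New York: Springer.
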